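# When Is a Stable Outlier Set Correct? Stopping by Patience in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a bandit experiment can safely be stopped because its empirical outlier set has stopped changing. Zhuang, Wang and Wang used such a rule as a baseline and found it unreliable. We show that it can be repaired, and we determine the price. A single explicit waiting schedule keeps the probability of reporting any false outlier below $\delta$, for every number of arms and every symmetric noise distribution. The proof is a sharp, dimension-free extension of the Sparre Andersen theorem. For Gaussian rewards, we find the worst-case error of every waiting schedule, up to constants independent of the number of arms. The best rule that sees only the empirical outlier sets needs $\Theta(\delta^{-2})$ pulls if outliers exist, and $\Theta(\delta^{-\alpha})$ pulls if none do. For $n$ arms and the $k$-sigma criterion, $\alpha$ has a phase transition at $k^2=2\log n+\log\log n-\log\pi$. It equals 2 below this point and grows without bound above it.

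## 1 Introduction

In pure exploration, a learner pulls arms until it can answer a question about their expected rewards. Zhuang, Wang and Wang [1] introduced one such question: which arms lie more than $k$ standard deviations above the average arm? Their algorithms stop once certain confidence intervals separate, which requires the numerical rewards and a bound on the noise.

They also tested a baseline that needs neither. *Naive Round-Robin* (NRR) stops when the empirical outlier set has survived $1/\delta$ consecutive pulls. It missed the target confidence in their experiments and was not analyzed.

Sometimes, however, the sequence of answers is all one has. For example, a laboratory may screen many diseases for a biomarker and release only a weekly list of the diseases that currently stand out. The sponsor must decide from these lists when to end the study. *How long must a list stay unchanged before it can be trusted?*

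There are two difficulties. First, there can be exponentially many wrong lists, and any of them might persist by chance. Second, being normal is not a convex property: an arm can be normal in each of two samples and an outlier in their union. We show that the first difficulty costs only a constant factor, while the second can change the exponent of the sample complexity.

Our contributions are as follows.

- We give a waiting schedule that controls false outliers without a union bound over arms or any knowledge of the noise level. It is also fully $\delta$-correct for best-arm, top-$K$ and thresholding problems.
- For Gaussian rewards, we determine the worst-case error of every waiting schedule.
- We find the optimal dependence on $\delta$, on every instance, among all rules that see only the answers.
- We locate the phase transition of the exponent. For $n=20$ and $k=3$, one of the settings tested in [1], the exponent exceeds 11.

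## 2 Related Work

**Outlier arms and stopping rules.** Zhang et al. [2] improved the sample complexity in [1], and Zhu et al. [3] studied a median-based threshold. These algorithms, like the general likelihood-ratio rules of Kaufmann and Koolen [4], use numerical rewards and have cost logarithmic in $1/\delta$. Katz-Samuels and Jamieson [5] study the time after which an answer is correct, without requiring the learner to recognize that time. We know of no earlier guarantee or lower bound for identifying outlier arms from the running answers alone.

**Stability as evidence.** Stopping when predictions stabilize is a common heuristic in active learning [6]. The HulC [7] gives valid inference without a variance estimate by comparing estimates from independent batches. Our observer has only one sequence of strongly dependent answers.

**Persistence of random walks.** A continuous symmetric walk on the line stays positive for $r$ steps with probability $\binom{2r}{r}4^{-r}$ [8]. Our Lemma 1 extends this, as an inequality, to any number of cells in any dimension. Its proof uses cyclic rearrangement in the tradition of Spitzer [9]. See [10] for fluctuation theory in cones, and [11] for a convex-hull extension whose value depends on the dimension.

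The one-dimensional ancestor of Theorem 2 is the Chung–Erdős test for long zero-free intervals [12]. Eigenvalues are known to govern exit times from cones [13, 14], and the Ornstein–Uhlenbeck time change is classical [15]. We need bounds that are uniform over the drift and summed over all wrong answers. For these we also use Gaussian rearrangement [16, 17, 18].

## 3 Problem Definition

**Outlier arms.** Let $n\ge3$ and $1\le k<\sqrt{n-1}$. For larger $k$, no arm can be an outlier. For $x\in\mathbb R^n$, put

$$\mu(x)=\frac1n\sum_ix_i,\qquad \sigma(x)^2=\frac1n\sum_i(x_i-\mu(x))^2,\qquad \theta(x)=\mu(x)+k\sigma(x),$$

and $\Omega(x)=\{i:x_i>\theta(x)\}$. An *instance* is a vector $y$ with gap $\Delta=\min_i|y_i-\theta(y)|>0$. Its correct answer is $\Omega(y)$.

**Rewards.** Round $t$ pulls every arm once and yields a vector $X_t$. These vectors are i.i.d., with running average $\bar X_t$. The answer after round $t$ is $\hat\Omega_t=\Omega(\bar X_t)$. We use two models.

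- In the *symmetric model*, $X_t-y$ and $y-X_t$ have the same law. Arms may be dependent, have different scales, and have no moments.
- In the *Gaussian model*, $X_t\sim N(y,s^2I)$, where $s>0$ need not be known.

**Answer-only rules.** Such a rule decides when to stop and what to output from $\hat\Omega_1,\hat\Omega_2,\dots$ and private randomness. Its *error* is the supremum, over instances, of the probability that it stops with a wrong output. It is *$\delta$-correct* if its error is at most $\delta$. We write $N$ for its total number of pulls.

**The exponent.** Let $\gamma$ be standard Gaussian measure. For a nonempty open set $U$, define

$$\lambda(U)=\inf_{0\ne u\in C_c^\infty(U)}\frac{\int|\nabla u|^2d\gamma}{2\int u^2d\gamma}.$$

Let $D=\{x:\max_ix_i<\theta(x)\}$ be the cone of outlier-free instances, and set

$$\beta=\min\{1/2,\lambda(D)\},\qquad \alpha=\alpha(n,k)=1/\beta. \tag{1}$$

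Throughout, $c_k$ and $C_k$ denote positive constants that depend only on $k$.

## 4 Algorithms

### 4.1 Patient Round-Robin Algorithm

A *patience function* is a nondecreasing map $f:\mathbb N\to\mathbb N$ with $f(g)\ge g$. An answer that appears in round $g$ is accepted if it survives through round $f(g)$.

---
**Algorithm 1:** Patient Round-Robin (PRR)

**Input:** $n$ arms, outlier parameter $k$, patience function $f$

For $t=1,2,\dots$:

1. Pull every arm once and observe $\hat\Omega_t$.
2. If $t=1$ or $\hat\Omega_t\ne\hat\Omega_{t-1}$, set $g\leftarrow t$.
3. If $t\ge f(g)$, **return** $\hat\Omega_t$.

---

**Theoretical results.** The error is governed by the series

$$\Sigma_b(f)=\sum_{j\ge0}\Big(\frac{2^j}{f(2^j)}\Big)^{b}.$$

**Theorem 1** (No false outliers). *In the symmetric model, PRR returns a set containing a normal arm with probability at most $2\Sigma_{1/2}(f)$. This is at most $\delta$ for*

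$$f(g)=\big\lceil 11\,g\,(1+\log_2g)^4/\delta^2\big\rceil .$$

*If $\Omega$ is replaced by any map whose level sets form a countable partition into convex Borel sets, the same bound holds for the probability of any wrong output.*

The last statement covers best-arm identification, top-$K$ selection, ranking and thresholding, with ties broken by index. For outlier arms, it remains to control the probability of missing an outlier.

**Theorem 2** (Error of every patience function). *In the Gaussian model, for all $n$ and $f$, the error of PRR satisfies*

$$c_k\min\{1,\Sigma_\beta(f)\}\ \le\ \operatorname{err}(f)\ \le\ C_k\,\Sigma_\beta(f).$$

NRR, checked once per round, has $f(g)=g+w$ for a fixed window $w$. Its series diverges, so its error is at least $c_k$ however large $w$ is. The same holds for a proportional window $f(g)=wg$.

### 4.2 Answer-Dependent Patience

Only the empty answer needs the exponent $\alpha$. Put $\alpha_\emptyset=\alpha$, and $\alpha_A=2$ for $A\ne\emptyset$. When the current answer is $A$, let PRR use

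$$f_A(g)=\Big\lceil g\,\big(K(1+\log_2g)^2/\delta\big)^{\alpha_A}\Big\rceil, \tag{2}$$

where $K$ is a sufficiently large constant depending only on $k$.

**Theoretical results.** No other use of the answers gives a better dependence on $\delta$.

**Theorem 3** (Number of pulls). *Consider the Gaussian model and an instance $y$ with answer $A$. Let $g_y=1+s^2\Delta^{-2}\log n$.*

*(a) PRR with patience (2) is $\delta$-correct, and*

$$\mathbb E_yN\le C_k\,n\,g_y\big(\log^2(2g_y)/\delta\big)^{\alpha_A}.$$

*(b) There is $c=c(y,s,k)>0$ such that, for all sufficiently small $\delta$, every $\delta$-correct answer-only rule has $\mathbb E_yN\ge c\,\delta^{-\alpha_A}$. This holds even if the rule knows $s$.*

### 4.3 Evaluating the Exponent

**Theorem 4** (Phase transition).

*(a) Fix $x\in\mathbb R$ and let $k^2=2\log n+\log\log n-\log\pi+x$. As $n\to\infty$,*

$$\lambda(D)\to\tfrac12e^{-x/2},\qquad\text{and so}\qquad \alpha(n,k)\to2\max\{1,e^{x/2}\}.$$

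*(b) $\alpha(20,3)>11$.*

The cone $D$ grows with $k$, so $\alpha$ is nondecreasing in $k$. For large $n$, it therefore equals 2 below the critical window, and it diverges above the window.

Intuitively, below the window, noise keeps producing short-lived false outliers, and these warn the observer that the data are insufficient. Above it, noise produces long runs of empty lists, which look the same as a settled verdict.

## 5 Conclusion

A stable outlier set is valid evidence, provided the waiting time grows sufficiently faster than the time at which the set appeared. The optimal cost is of order $\delta^{-2}$ for confirming a nonempty set and $\delta^{-\alpha(n,k)}$ for confirming an empty one. Confidence intervals therefore remain much cheaper when they are available.

Theorems 2 and 3 assume a common Gaussian variance, and we have not optimized their constants. Some assumption on the noise is necessary: Bernoulli arms with tiny means return only zeros for arbitrarily long, which defeats every patience function. We leave open the exponent for unequal variances.

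# Appendices

## A No False Outliers (Theorem 1)

Let $u_r=\binom{2r}{r}4^{-r}$. Induction gives $\sum_{j=0}^{r-1}u_j=2ru_r$, and $u_r\le(2r+2)^{-1/2}$ for $r\ge1$.

**Lemma 1.** *Let $X_1,\dots,X_r$ be i.i.d. and symmetric about $y$. Let $\mathcal C$ be a countable family of disjoint Borel sets, each contained in some convex Borel set that excludes $y$. Then*

$$\mathbb P(\exists\,C\in\mathcal C:\ \bar X_1,\dots,\bar X_r\in C)\le2u_r .$$

By [8], equality holds for continuous noise on the line and the two open half-lines at $y$.

*Proof.* Fix Borel sets $C\subseteq L$ with $L$ convex and $y\notin L$. Write $p_r(C)=\mathbb P(\bar X_1,\dots,\bar X_r\in C)$, with $p_0=1$. We claim that

$$r\,p_r(C)\le\sum_{j=1}^r\mathbb P(\bar X_j\in C)\,p_{r-j}(L). \tag{3}$$

Call a finite word of vectors *good* if each nonempty prefix has its average in $L$. The empty word is good. By convexity, a concatenation of good words is good.

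For $1\le i\le j\le r$, let $E_{ij}$ be the set of words $x_1\cdots x_r$ such that:

- every nonempty prefix has its average in $C$;
- $j$ is the least index $\ge i$ for which $x_{j+1}\cdots x_r$ is good.

For each $i$, we have $\sum_j\mathbb P(E_{ij})=p_r(C)$.

Write a word in $E_{ij}$ as $\mathsf{bae}$, where $\mathsf b$ has length $i$ and $\mathsf a$ has length $j-i$. Then $\mathsf e$ is good, while $\mathsf{ce}$ is not good for any nonempty suffix $\mathsf c$ of $\mathsf a$. Let $E'_{ij}$ be the image of $E_{ij}$ under $\mathsf{bae}\mapsto\mathsf{abe}$. This permutation of coordinates preserves probability.

For fixed $j$, the sets $E'_{ij}$ are disjoint. Indeed, suppose that $\mathsf{abe}=\mathsf{a'b'e}$ arises from both $i$ and $i'<i$. Then $\mathsf{a'}=\mathsf{ac}$ and $\mathsf b=\mathsf{cb'}$ for a nonempty word $\mathsf c$. As a prefix of $\mathsf b$, the word $\mathsf c$ is good, so $\mathsf{ce}$ is good. But $\mathsf c$ is a nonempty suffix of $\mathsf{a'}$, a contradiction.

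In each word of $E'_{ij}$, the first $j$ letters have their average in $C$ and the rest form a good word. Hence $\sum_i\mathbb P(E_{ij})\le\mathbb P(\bar X_j\in C)\,p_{r-j}(L)$. Summing over $j$ proves (3).

The sets $L$ and $2y-L$ are disjoint by convexity, so symmetry gives $\mathbb P(\bar X_j\in L)\le1/2$. Applying (3) with $C=L$ shows inductively that $p_r(L)\le u_r$. Finally, sum (3) over the disjoint sets $C$:

$$r\sum_{C}p_r(C)\le\sum_{j=1}^ru_{r-j}\sum_C\mathbb P(\bar X_j\in C)\le 2ru_r.\qquad\square$$

*Proof of Theorem 1.* Suppose an answer $A$ contains a normal arm $i$. Its cell $\{x:\Omega(x)=A\}$ lies in $\{x:x_i>\theta(x)\}$, which is convex and excludes $y$. So Lemma 1 applies to the family of these cells. For a map with convex level sets, it applies to all wrong cells.

If the returned answer appeared in a round $g\in[2^j,2^{j+1})$, it was present at every multiple of $2^{j+1}$ up to $f(2^j)$. Apply Lemma 1 to averages of blocks of $2^{j+1}$ rounds, with $r=\lfloor f(2^j)/2^{j+1}\rfloor$. If $r\ge1$, the probability is at most

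$$2(2r+2)^{-1/2}\le2\big(2^j/f(2^j)\big)^{1/2}.$$

If $r=0$, the right side exceeds 1. Now sum over $j$. For the stated $f$, the total is at most $\pi^2\delta/(3\sqrt{11})<\delta$. $\square$

## B Persistence of Wrong Answers

From now on rewards are Gaussian. The map $\Omega$ is invariant under common shifts and positive scalings. We may therefore take $s=1$ and project onto $H=\{x:\sum_ix_i=0\}$. The projection does not change $\lambda(D)$.

Let $v_i$ be the unit vector along the projection of the $i$-th coordinate vector. Put

$$\kappa=k/\sqrt{n-1},\qquad G_i(x)=\kappa|x|-\langle v_i,x\rangle,\qquad G=\min_iG_i.$$

On $H$, arm $i$ is an outlier exactly when $G_i<0$, and $D=\{G>0\}$. These functions are positively homogeneous and 2-Lipschitz. Since $n-1$ is an integer exceeding $k^2$, we have $1-\kappa\ge c_k$.

Write the reward sums as $ty+W_t$, with $W$ a standard Brownian motion, and set $Z_t=W_t/\sqrt t$. Then $\hat\Omega_t=\Omega(Z_t+\sqrt t\,y)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and use three known facts.

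**(F1)** In the time variable $\log t$, $Z$ is a stationary Ornstein–Uhlenbeck process. Its transition operator from $t$ to $t'$, killed on leaving an open set $U$, is positive semidefinite on $L^2(\gamma)$ and has norm $(t/t')^{\lambda(U)}$. The norm is attained at an eigenfunction $u\ge0$ of unit norm, the *ground state*. A half-space through the origin has $\lambda=1/2$.

**(F2)** Among open sets of given Gaussian measure, half-spaces minimize $\lambda$ [16].

**(F3)** For finitely many times $m$ and Borel sets $B_m$, the probability $\mathbb P(Z_m\in B_m\ \forall m)$ does not decrease when each $B_m$ is replaced by $\{z:z_1\le\Phi^{-1}(\gamma(B_m))\}$ [17, 18].

Let $u$ be a ground state of $U$, and let $\chi\ge0$ be bounded and Lipschitz. Testing the eigenvalue equation against $\chi^2u$ computes the Rayleigh quotient of $\chi u$. This gives the standard localization bound

$$\lambda(U\cap\{\chi>0\})\le\lambda(U)+\frac{\int u^2|\nabla\chi|^2d\gamma}{2\int u^2\chi^2d\gamma}. \tag{4}$$

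We first show that slightly enlarging a set changes $\lambda$ very little. Let $\omega(\eta)=\log^{-2}(2+1/\eta)$.

**Lemma 2.** *For every $\eta>0$:*

*(a) $\lambda(\{G>-\eta\})\ge\lambda(D)-C_{n,k}\,\omega(\eta)$.*

*(b) In any dimension, $\gamma(U)\le1/2+\eta$ implies $\lambda(U)\ge1/2-C\omega(\eta)$, with $C$ absolute.*

*Proof.* Since $\lambda\ge0$, it suffices to treat small $\eta$. Let $u$ be a ground state of $\{G>-\eta\}$.

On any line in direction $v_i$, with coordinate $z$, the function $G_i+\eta$ has a unique zero $z_0$. It is at least $(1-\kappa)(z_0-z)$ for $z<z_0$, and $u$ vanishes for $z\ge z_0$. Hardy's inequality for $u\sqrt\phi$ and integration by parts give

$$\int\frac{u^2\phi}{(z_0-z)^2}\le4\int\big((u\sqrt\phi)'\big)^2\le4\int u'^2\phi+2\int u^2\phi .$$

Integrate over these lines and sum over $i$. Since $\int|\nabla u|^2d\gamma\le2\lambda(D)$, we obtain

$$\int u^2(G+\eta)^{-2}d\gamma\le C_{n,k}.$$

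Take $\chi=\min\{1,\,2\log(1+G_+/\eta)/\log(1/\eta)\}$. Then $\{\chi>0\}=D$, and $\chi=1$ wherever $G+\eta\ge\sqrt\eta$. The last display yields

$$\int u^2\chi^2d\gamma\ge1-C_{n,k}\eta,\qquad \int u^2|\nabla\chi|^2d\gamma\le\frac{16\,C_{n,k}}{\log^2(1/\eta)}.$$

Thus (4) proves (a). The same argument on the real line, with $G(z)=-z$, gives $\lambda((-\infty,\eta))\ge1/2-C\omega(\eta)$. Together with (F2), this proves (b). $\square$

The next lemma passes from integer times to continuous time. Let $I\subset[1,\infty)$ be a finite union of compact intervals with integer endpoints. Write $g=\min I$, $T=\max I$ and $\ell(I)=\int_Idt/t$.

**Lemma 3.** *Let $W$ have dimension $d$, and let $0<b\le1/2$. For $j\ge0$, let $V_j$ be a Borel set. Let $U_j$ be an open set containing all points $az+w$ with $z\in V_j$, $a\in[1/2,1]$ and $|w|\le2^{-j/4}$. Suppose $\sum_j(b-\lambda(U_j))_+\le B$. If the events $F$ and $F'$ are determined by $Z_g$ and $Z_T$ respectively, then*

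$$\mathbb P\big(F,\ F',\ Z_m\in V_{\lfloor\log_2m\rfloor}\ \forall m\in I\cap\mathbb N\big)\le C_d\,2^B\sqrt{\mathbb P(F)\mathbb P(F')}\;e^{-b\ell(I)}.$$

*Proof.* Call an integer $m\in[g,T)$ *bad* if $\sup_{t\in[m,m+1]}|W_t-W_m|>m^{1/4}$. This event is independent of $F$ and has probability $\varepsilon_m\le4d\,e^{-\sqrt m/(2d)}$. If $m\in[2^j,2^{j+1})$ is not bad and $Z_m\in V_j$, then $Z_t\in U_j$ throughout $[m,m+1]$.

Suppose $m$ is the last bad integer. Then $Z$ stays in the appropriate sets $U_j$ on the unit intervals of $I\cap[m+1,T]$. By (F1), the product of the transition operators from $m+1$ to $T$, killed on these intervals, has norm at most $2^B(m+1)^be^{-b\ell(I)}$. By the Markov property and Cauchy–Schwarz, this case has probability at most

$$\sqrt{\varepsilon_m\mathbb P(F)\mathbb P(F')}\;2^B(m+1)^{1/2}e^{-b\ell(I)}.$$

If no integer is bad, start at time $g$ to get the same bound without the factor $\sqrt{\varepsilon_m(m+1)}$. These factors are summable. $\square$

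Write "$A$ on $I$" for the event that $\hat\Omega_m=A$ at every integer $m\in I$.

**Lemma 4.** *For every instance $y$,*

$$\sum_{A\notin\{\emptyset,\Omega(y)\}}\mathbb P_y(A\text{ on }I)\le C_ke^{-\ell(I)/2}.$$

*If $\Omega(y)\ne\emptyset$, then also $\mathbb P_y(\emptyset\text{ on }I)\le C_ke^{-\beta\ell(I)}$. Moreover, there is $n_0(k)$ such that $\beta=1/2$ for all $n\ge n_0(k)$.*

*Proof.* Fix a wrong answer $A$. Put

$$\rho_j=2^{j/2}|y|/\sqrt n,\qquad \eta_j=\min\{\rho_j,1/\rho_j\}+2^{-j/4}.$$

The first term of $\eta_j$ decays geometrically on both sides of its peak. Hence $\sum_j\omega(\eta_j)$ is bounded by an absolute constant. Also $\omega(M\sqrt\eta)\le C_M\,\omega(\eta)$ for every constant $M$. Call the block $[2^j,2^{j+1})$ *early* if $\rho_j\le1$, and *late* otherwise.

*Late blocks.* Choose an arm $i$ that $A$ misclassifies. Put $e=y/|y|$ and $\nu=\operatorname{sign}(G_i(y))\,(\kappa e-v_i)$, so that $c_k\le|\nu|\le2$. For every $R>0$,

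$$0\le|Re+z|-R-\langle e,z\rangle\le|z|^2/(2R).$$

If $\hat\Omega_m=A$, then $G_i(y)\,G_i(Z_m+\sqrt m\,y)\le0$. For $m$ in block $j$, taking $R=\sqrt m\,|y|$ shows that

$$Z_m\in V_j:=\{z:\langle\nu,z\rangle\le k|z|^2/(n\rho_j)\}.$$

In Lemma 3 we may use $U_j=\{z:\langle\nu,z\rangle<5k\eta_j(1+|z|^2/n)\}$. By Markov's inequality, $1+|z|^2/n\le\eta_j^{-1/2}$ outside a set of measure $2\sqrt{\eta_j}$. Together with Lemma 2(b), this gives

$$\gamma(U_j)\le\tfrac12+C_k\sqrt{\eta_j},\qquad \lambda(U_j)\ge\tfrac12-C_k\,\omega(\eta_j). \tag{5}$$

*Large $n$.* Let $q_m(A)=\mathbb P_y(\hat\Omega_m=A)$. The answer $\hat\Omega_m$ has the law of $\Omega(x)$, where $x=\sqrt m\,y+\xi$ and $\xi$ is standard Gaussian in $\mathbb R^n$.

In an early block, $\sigma(\sqrt m\,y)\le\sqrt2$, so at least $n/2$ arms have $|\sqrt m\,y_i|\le2$. These coordinates of $x$ are independent. For each of them, both $x_i>4k$ and $x_i<-4k$ have probability at least $\Phi(-4k-2)$. For large $n$, with probability at least $3/4$,

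$$|\theta(x)|\le|\mu(\xi)|+k\big(\sqrt2+\sigma(\xi)\big)\le4k.$$

Therefore, for a suitable $n_0(k)$ and all $n\ge n_0(k)$,

$$q_m(A)\le\tfrac14+\big(1-\Phi(-4k-2)\big)^{n/2}\le\tfrac12.$$

The same calculation at $y=0$ gives $\gamma(D)\le1/2$, so $\beta=1/2$ by (F2).

Combining this with (5), we have $q_m(A)\le1/2+C_k\sqrt{\eta_j}$ in every block. By (F3), $\mathbb P_y(A\text{ on }I)$ is at most the probability that a one-dimensional $Z$ satisfies $Z_m\le\Phi^{-1}(q_m(A))$ for all $m\in I\cap\mathbb N$.

Apply Lemma 3 with $d=1$ and $b=1/2$. Take $F$ and $F'$ to be the constraints at $g$ and $T$. Take $V_j$ to be the closed left half-line of measure $\min\{1,1/2+C_k\sqrt{\eta_j}\}$, and $U_j$ its open $2\eta_j$-neighborhood. Lemma 2(b) gives $B\le C_k$, so

$$\mathbb P_y(A\text{ on }I)\le C_k\sqrt{q_g(A)q_T(A)}\;e^{-\ell(I)/2}.$$

Both bounds follow, since $\sum_A\sqrt{q_g(A)q_T(A)}\le1$.

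*Small $n$.* For $n<n_0(k)$, constants may depend on $n$, and it suffices to bound each answer separately. Use the sets above in late blocks. In early blocks, if $A=\emptyset$, use

$$V_j=\{G\ge-3\sqrt n\,\rho_j\},\qquad U_j=\{G>-3\sqrt n\,\eta_j\}.$$

Lemma 2(a) gives $\lambda(U_j)\ge\lambda(D)-C_k\,\omega(\eta_j)$. If instead $A$ contains an arm $i$, replace $G$ by $\langle v_i,\cdot\rangle$. Lemma 2(b) then gives $\lambda(U_j)\ge1/2-C_k\,\omega(\eta_j)$.

In both cases $\hat\Omega_m=A$ implies $Z_m\in V_j$. Lemma 3 finishes the proof, with $b=\beta$ and $b=1/2$ respectively. $\square$

## C Error of Every Patience Function (Theorem 2)

We first construct points at which the rates in Lemma 4 are attained. Let $A$ be the answer of some instance. Call $y^0$ *ambiguous for $A$* if it is a limit of instances with answer $A$, and also a limit of instances with some other answer.

**The apex.** If $A=\emptyset$ and $\beta<1/2$, take $y^0=0$. Let $u$ be a ground state of $D$, and choose a compact set $B\subset D$ with $\int_Bu\,d\gamma>0$. Apply the spectral theorem to the quadratic form of the killed operator at $\mathbf 1_B$. This gives

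$$\mathbb P_0(Z_g\in B,\ \emptyset\text{ on }[g,T])\ge\Big(\int_Bu\,d\gamma\Big)^2(g/T)^\beta. \tag{6}$$

**A tangent ball.** In all other cases, center an open ball at an instance with answer $A$. Give it the largest radius $R$ for which it contains no instance with another answer. Then $0<R<\infty$, and its boundary contains an ambiguous point $y^0$. Ties form a null set, so almost every point of the ball has answer $A$.

Let $\nu$ be the inward unit normal at $y^0$. Under $\mathbb P_{y^0}$, the running average is in the ball exactly when

$$|W_t|^2<2Rt\,\langle\nu,W_t\rangle. \tag{7}$$

Replacing $y^0$ by the ambiguous point $My^0$ replaces $R$ by $MR$. The arcsine law therefore gives

$$\liminf_{M\to\infty}\mathbb P_{My^0}(A\text{ on }[g,T])\ge\frac1\pi\arcsin\sqrt{g/T}\ge\frac1\pi\sqrt{g/T}. \tag{8}$$

*Proof of Theorem 2.* For the upper bound we may assume $f(2^j)\ge2^{j+1}$ for all $j$, since otherwise $\Sigma_\beta(f)\ge2^{-1/2}$. A wrong output must then have been present on $[2^{j+1},f(2^j)]$ for some $j$. Apply Lemma 4 and sum over $j$.

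For the lower bound, note that probabilities of finite-horizon events are continuous in $y$. At an ambiguous point, every output differs from at least one of the two neighboring answers. So PRR stops there with probability at most $2\operatorname{err}(f)$.

Fix $J$. For $j\le J$, let $E_j$ be the event "$\emptyset$ on $[2^j,f(2^j)]$", and let $p_j=(2^j/f(2^j))^\beta$. PRR stops on each $E_j$. By (6) or (8), some point that is ambiguous for $\emptyset$ satisfies $\mathbb P(E_j)\ge c_kp_j$ for all $j\le J$. The constant depends only on $k$ because (6) is needed only for $n<n_0(k)$. For the same reason, $\beta\ge c_k$.

By continuity, the bound of Lemma 4 for the empty answer holds at this point. For $i\le j$, the two windows are either disjoint or have union $[2^i,f(2^j)]$. Hence

$$\mathbb P(E_i\cap E_j)\le C_k\big(p_ip_j+2^{-\beta(j-i)}p_j\big).$$

With $S=\sum_{j\le J}p_j$, the second-moment inequality gives

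$$2\operatorname{err}(f)\ge\mathbb P\Big(\bigcup_{j\le J}E_j\Big)\ge c_k\frac{S^2}{S^2+S}.$$

Let $J\to\infty$. $\square$

## D Number of Pulls (Theorem 3)

For the lower bound, a long run must remain likely after any initial sequence of answers. Call a finite sequence of answers *possible* if it has positive probability. This does not depend on $y$.

**Lemma 5.** *Let $y^0$ be the point constructed for $A$ in Appendix C. For every sufficiently large $m$, there is $c>0$ such that, for every possible sequence $h$ of length $m-1$ and every $T\ge m$,*

$$\mathbb P_{y^0}\big((\hat\Omega_1,\dots,\hat\Omega_{m-1})=h,\ A\text{ on }[m,T]\big)\ge c\,T^{-1/\alpha_A}.$$

*Proof.* We first find a compact set $B$ such that the event $E=\{Z_m\in B,\ A\text{ on }[m,T]\}$ has probability at least $cT^{-1/\alpha_A}$. At the apex this is (6).

For the tangent ball, define a probability measure $\mathbb Q$ by the density martingale

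$$M_T=\sqrt{2\pi}\,\langle\nu,W_T\rangle\,\mathbf 1\{\langle\nu,W_t\rangle>0\text{ for all }t\in[1,T]\}.$$

Under $\mathbb Q$ and after time 1, $\langle\nu,W_t\rangle$ is a three-dimensional Bessel process, and the orthogonal coordinates remain Brownian. In particular, $\mathbb EM_T^2=\mathbb E_{\mathbb Q}M_T\le C\sqrt T$.

By the Dvoretzky–Erdős test and the law of the iterated logarithm, $\mathbb Q$-almost surely $\langle\nu,W_t\rangle\ge t^{1/3}$ and $|W_t|\le t^{3/5}$ for all large $t$. These inequalities imply (7) for large $t$. So for large $m$ and a large compact set $B$, we have $\mathbb Q(E)\ge1/2$ for every $T$. Cauchy–Schwarz gives

$$\mathbb P_{y^0}(E)\ge\mathbb Q(E)^2/\mathbb EM_T^2\ge cT^{-1/2}.$$

Given $Z_m=z$, the earlier sums form a nondegenerate Gaussian bridge, independent of the future. The conditional probability of a possible $h$ is positive and continuous in $z$, so it is bounded below on $B$. There are finitely many $h$, and the claim follows. $\square$

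*Proof of Theorem 3.* (a) Apply Lemma 4 to the windows $[2^{j+1},f_A(2^j)]$, separately for empty and nonempty answers. The error is at most $C_k\sum_{j\ge0}\delta/(K(1+j)^2)$, which is at most $\delta$ for large $K$.

Now let $A=\Omega(y)$, and let $\tau$ be the first round from which the answer is always $A$. Then $N\le nf_A(\tau)$. A wrong answer in round $t$ requires $\|\bar X_t-y\|_\infty\ge\Delta/(2+k)$. Doob's inequality for the reversed martingales $\bar X_{t,i}$ gives, in the original units,

$$\mathbb P_y(\tau>g)\le2n\exp\Big(-\frac{g\Delta^2}{2s^2(2+k)^2}\Big).$$

Thus $\tau/g_y$ has an exponential tail with constants depending only on $k$. Since $\alpha_A\le C_k$, taking the expectation of $nf_A(\tau)$ gives the bound.

(b) Choose $m$ so large that Lemma 5 applies and $\mathbb P_y(\tau\le m)\ge7/8$. Fix $T\ge m$. Let $p(h)$ be the probability that the rule outputs $A$ by round $T$ when it is shown $h,A,A,\dots$.

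The point $y^0$ is a limit of instances for which $A$ is wrong. Correctness and Lemma 5 therefore give $cT^{-1/\alpha_A}p(h)\le\delta$ for every possible $h$. Consequently,

$$\mathbb P_y(\text{stop by round }T)\le\delta+\tfrac18+\delta\,T^{1/\alpha_A}/c .$$

Take $T=\lfloor(c/(4\delta))^{\alpha_A}\rfloor$. For small $\delta$, we have $T\ge m$ and the right side is at most $1/2$. Hence $\mathbb E_yN\ge nT/2$. $\square$

## E Phase Transition (Theorem 4)

**Lemma 6.** *As $b\to\infty$, $\lambda((-\infty,b))\sim b\phi(b)/2$.*

*Proof.* This is classical, and we include the short argument. Let $J(z)=\int_0^z1/\phi$, so that $J(b)\sim1/(b\phi(b))$. The test function $1-J(z_+)/J(b)$ gives $\lambda\le(1+o(1))/(2J(b))$.

In particular $\lambda\to0$, so the Gaussian Poincaré inequality shows that the ground state $u$ tends to 1 in $L^2(\gamma)$. Hence $u(z_0)\ge1-o(1)$ for some $z_0\in[0,1]$. Since $u(b)=0$, Cauchy–Schwarz gives $u(z_0)^2\le J(b)\int u'^2\phi=2\lambda J(b)$. $\square$

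*Proof of Theorem 4(a).* Work in $\mathbb R^n$. Put $\varepsilon=n^{-1/4}$ and $Q_\pm=(-\infty,k(1\pm2\varepsilon))^n$. The eigenvalue $\lambda$ is additive over products, and $k^2\varepsilon\to0$. So Lemma 6 gives

$$\lambda(Q_\pm)\sim nk\phi(k)/2\to e^{-x/2}/2.$$

Let $\chi(z)$ be the quantity $2-(|\mu(z)|+|\sigma(z)-1|)/\varepsilon$, truncated to $[0,1]$. Then $|\nabla\chi|^2\le4n^{-1/2}$ and $\gamma(\chi<1)\to0$. On $\{\chi>0\}$ we have $|\theta-k|<2k\varepsilon$, so

$$Q_-\cap\{\chi>0\}\subseteq D,\qquad D\cap\{\chi>0\}\subseteq Q_+ .$$

If $u$ is a ground state of $U$, the Gaussian logarithmic Sobolev inequality gives $\int u^2\log u^2\,d\gamma\le4\lambda(U)$. Data processing for relative entropy then yields

$$\int_{\{\chi<1\}}u^2d\gamma\le\frac{4\lambda(U)+\log2}{\log(1/\gamma(\chi<1))}.$$

Thus the last term in (4) tends to zero whenever $\lambda(U)$ stays bounded. Taking $U=Q_-$ gives $\lambda(D)\le\lambda(Q_-)+o(1)$. We may then take $U=D$, which gives $\lambda(Q_+)\le\lambda(D)+o(1)$. $\square$

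*Proof of Theorem 4(b).* Here $H$ has dimension 19 and $\kappa^2=9/19$. For $\zeta$ uniform on the unit sphere of $H$, each $\langle v_i,\zeta\rangle$ has density $c(1-t^2)^8$ with $c<1.7$. Put

$$w(t)=(1-t^2)^9,\qquad w_0=w(\kappa)<0.0031,\qquad \varphi(t)=\min\{1,w_0/w(t_+)\}.$$

The function $\psi(\zeta)=1-\max_i\varphi(\langle v_i,\zeta\rangle)$ vanishes outside $D$. On $(0,\kappa)$ we have $w\varphi'^2=w_0\,(|w'|/w)\,\varphi'$. So the spherical gradient satisfies

$$\mathbb E|\nabla\psi|^2\le20c\int_0^\kappa w\varphi'^2\,dt\le20c\,w_0\,\frac{18\kappa}{1-\kappa^2}<2.49 .$$

Splitting the range of $t$ at $0$ and $\kappa$ gives

$$\mathbb E(1-\psi)\le w_0+20c\,w_0\Big(\operatorname{artanh}\kappa+\frac1{18\kappa}\Big)<0.101 .$$

Use $\psi(z/|z|)$ as a test function for $\lambda(D)$. It is admissible because a point has zero capacity in dimension 19. Since $\int|z|^{-2}d\gamma=1/17$,

$$\lambda(D)\le\frac{2.49}{2\cdot17\cdot0.899^2}<\frac1{11}.\qquad\square$$
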